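# The Least Detour of a Polynomial Feedback Law for the Full and Reduced Attitude

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback law of Markdahl, Hoppe, Wang and Hu turns one axis of a rigid body along a great circle while it stabilizes the full attitude on $\mathsf{SO}(n)$. This paper asks how short such a combined motion can be made. The detour of a trajectory is its length minus that of the shortest motion in which the axis follows its great circle. If the axis obeys an autonomous equation, as it does under their law, the worst-case detour is at least that of two consecutive manoeuvres. If its speed may depend on the full attitude, the least worst-case detour among almost globally stabilizing polynomial laws of degree $N$ is
$$\exp\Big(-(2\pi+o(1))\sqrt{N/\lfloor n/2\rfloor}\Big),\qquad N\to\infty .$$
This holds for each $n\ge3$ and each bound $\alpha<\pi$ on the initial pointing error. The same rate holds on all of $\mathsf{SO}(n)$, $n\ge4$, when no axis has priority and trajectories are compared with geodesics. For the mean detour, $2\pi$ becomes $2\pi\sqrt2$. With a priority axis and unrestricted pointing error, the constant in the exponent is determined within a factor $\sqrt{1+1/\lfloor n/2\rfloor}$.

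**Keywords:** Attitude control, reduced attitude, geodesics, polynomial feedback, rational approximation.

## 1. Introduction

No continuous, time-invariant feedback stabilizes an attitude globally [1], so smooth designs aim for almost global stability [2]. The matrix logarithm gives a feedback whose trajectories are shortest paths [3], but it is discontinuous. Many laws in use are instead polynomial in the entries of the rotation matrix. In pointing tasks one axis, the reduced attitude, is also given priority over the others [4, 5].

The closest earlier work is [5]. Its polynomial law moves the reduced attitude along a shortest arc and corrects the remaining rotation at the same time. The length of the resulting path in $\mathsf{SO}(n)$ is not studied there. Is the combined motion shorter than two manoeuvres in sequence, and how close to the shortest possible can it be?

This paper answers both questions at the kinematic level. In the worst case, no law that makes the reduced attitude autonomous improves on the two manoeuvres (Theorem 2). The situation changes when the path of the axis is kept but its speed may depend on the full attitude. For initial pointing errors below a fixed $\alpha<\pi$, the degree that is necessary and sufficient for a worst-case detour $\varepsilon$ is
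$$(1+o(1))\,\frac{\lfloor n/2\rfloor}{4\pi^2}\log^2\frac1\varepsilon ,\qquad \varepsilon\to0 .$$
Theorem 11 gives the corresponding constant for every $L^q$ norm of the detour. It also covers the problem without a priority axis for $n\geq4$. For a priority axis with $\alpha=\pi$, it gives the order $\log^2(1/\varepsilon)$ but only brackets the constant.

The related work in approximation theory falls into two groups. The first concerns one variable. Newman [6] discovered the root-exponential rate of rational approximation at a singularity, and sharp exponents were obtained in [7, 8, 9] and, for piecewise analytic functions, in [10]. The second concerns several variables, where [11] clusters poles along algebraic curves and proves root-exponential upper bounds for edge singularities. We use Newman's integral inequality, nodes of the type used by Ganelius [7], and Richards' form of the Schur algorithm [12].

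These results do not determine the detour. A bound on path length controls a feedback only along its own trajectories, and the exact constant depends on the global geometry of the set where shortest motions cease to be unique. Sections 5 and 6 address these two points.

## 2. Preliminaries

Let $\langle A,B\rangle=\frac12\operatorname{tr}A^\top B$, with norm $\|\cdot\|$. In the resulting bi-invariant metric, the distance from $R\in\mathsf{SO}(n)$ to $I$ is the Euclidean norm of its $m=\lfloor n/2\rfloor$ rotation angles, taken in $[0,\pi]$. The set
$$\mathcal N=\{R\in\mathsf{SO}(n)\mid\det(I+R)=0\}$$
has Haar measure zero. Outside $\mathcal N$ the principal logarithm is analytic, and $\frac{d}{dt}\frac12\|\log R\|^2=\langle\log R,R^\top\dot R\rangle$ by the Gauss lemma.

A scalar or matrix function on $\mathsf{SO}(n)$ has *degree at most $N$* if it is the restriction of a polynomial of total degree at most $N$ in the entries of $R$.

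Fix $q\in[1,\infty]$ and $\alpha\in(0,\pi]$, and put $\gamma=1+1/q$. The letters $c,C$ denote positive constants that may change between lines. They never depend on the degree or on the feedback.

## 3. Problem Description

### 3.1. Swing and Twist

The kinematics are $\dot R=UR$ with $U\in\mathsf{so}(n)$. The body velocity is $\Omega=R^\top UR$. We treat two cases together:

- the *pointing case*, where $P=e_1e_1^\top$ and $n\ge3$;
- the *free case*, where $P=0$ and $n\ge4$.

The free case is trivial on $\mathsf{SO}(3)$, where $U=R^\top-R$ follows geodesics.

In the pointing case, the reduced attitude is $r=Re_1$. If $r\ne-e_1$, write $r=\cos\theta\,e_1+\sin\theta\,u$, where $\theta\in[0,\pi)$ and $u\perp e_1$ is a unit vector. With $K=ue_1^\top-e_1u^\top$, factor $R$ into a swing and a twist,
$$R=e^{\theta K}W,\qquad W=\operatorname{diag}(1,W'),\qquad W'\in\mathsf{SO}(n-1).$$
In the free case, put $\theta=0$, $K=0$ and $W=W'=R$.

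Let $\tau=1+\operatorname{tr}PR$. In the pointing case, block multiplication gives
$$W'=R_{22}-r_{21}r_{12}/\tau,\qquad R=\begin{bmatrix}r_{11}&r_{12}\\ r_{21}&R_{22}\end{bmatrix},\tag{1}$$
which is the projection studied by Neretin [13]. Thus $I+W'$ is a Schur complement in $I+R$. In both cases, $-1$ has the same multiplicity as an eigenvalue of $R$ and of $W$, and
$$\det(I+R)=\tau\det(I+W'),\qquad R^\top P-PR=-\sin\theta\,W^\top KW.\tag{2}$$

Let $\varphi_1,\dots,\varphi_{m'}\in[0,\pi]$ be the rotation angles of $W'$, where $m'=\lfloor(n-\operatorname{rank}P)/2\rfloor$. Define
$$\psi=\Big(\sum_i\varphi_i^2\Big)^{1/2},\qquad \ell=\sqrt{\theta^2+\psi^2},\qquad \nu=-\frac{\theta\,W^\top KW+\log W}{\ell},$$
where $\nu$ is defined outside $\mathcal N\cup\{I\}$.

### 3.2. Problem Statement

A curve is *admissible* if $u$ is constant and $\theta$ is nonincreasing along it. In the free case every curve is admissible. A locally Lipschitz feedback is *admissible* if it makes $I$ almost globally asymptotically stable and, in the pointing case, all solutions with $r(0)\neq-e_1$ are admissible curves.

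The *detour* of an admissible feedback is defined for almost every initial attitude by
$$D(R_0)=\int_0^\infty\|\Omega(R(t))\|\,dt-\ell(R_0).$$

**Proposition 1.** *The shortest admissible curve from $R_0$ to $I$ has length $\ell(R_0)$. If an admissible solution converges to $I$ and avoids $\mathcal N\cup\{I\}$ on $[0,t_1)$, then*
$$D(R_0)\ge\int_0^{t_1}\big(\|\Omega\|-\langle\Omega,\nu\rangle\big)\,dt=\frac12\int_0^{t_1}\Big\|\frac{\Omega}{\|\Omega\|}-\nu\Big\|^2\,\|\Omega\|\,dt,\tag{3}$$
*with equality if $t_1=\infty$.*

*Proof.* On an admissible curve, $\Omega=\dot\theta\,W^\top KW+W^\top\dot W$. The matrix $W^\top KW$ is orthogonal to every skew-symmetric matrix that annihilates $e_1$. Hence $\|\Omega\|^2=\dot\theta^2+\|W^\top\dot W\|^2$ and $\|\nu\|=1$. By Minkowski's inequality the length is at least $\ell$. Equality holds when $\theta$ decreases linearly while $W$ follows a shortest geodesic at constant speed.

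The Gauss lemma gives $\dot\ell=-\langle\Omega,\nu\rangle$. The length travelled after time $t_1$ is at least $\ell(R(t_1))$, which yields (3). ∎

Let $\|D\|_q$ be the $L^q$ norm of $D$ with respect to Haar measure on $\{\theta<\alpha\}$. In the free case this set is all of $\mathsf{SO}(n)$. The problem is to determine
$$E_N=\inf\{\|D\|_q\mid U\text{ is admissible and has degree at most }N\}.$$
The values $q=\infty$ and $q=1$ correspond to the worst-case and the mean detour.

## 4. Decoupled Feedback

With $Q=I-P$ and $k>0$, the law of [5] is
$$U=PR^\top-RP+k\,RQ(R^\top-R)QR^\top.\tag{4}$$
In the pointing case it is admissible [5]. It is also *decoupled*, meaning that $\dot r$ is a function of $r$ alone.

For comparison, removing first the swing and then the twist has detour $\theta+\psi-\sqrt{\theta^2+\psi^2}$. The supremum of this quantity over $\{\theta<\alpha\}$ is
$$D_{\rm seq}=\alpha+\pi\sqrt{m'}-\sqrt{\alpha^2+\pi^2m'}.$$

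**Theorem 2.** *In the pointing case, every decoupled admissible feedback satisfies $\|D\|_\infty\ge D_{\rm seq}$.*

*Proof.* Let $\eta>0$ be small. Choose a solution that converges to $I$ and a time $t_1$ such that
$$\alpha-\eta<\theta(0)<\alpha,\qquad\theta(t_1)<\eta.\tag{5}$$
The flow on $\mathsf{SO}(n)$ covers a flow on the sphere, both forwards and backwards in time. It therefore maps the fibre over $r(0)$ onto the fibre over $r(t_1)$. So some solution satisfies (5) and has $\psi(t_1)=\pi\sqrt{m'}$.

The initial attitudes that satisfy (5) and $\psi(t_1)>\pi\sqrt{m'}-\eta$ thus form a nonempty open set. Almost all of them are attracted to $I$. Their trajectories have length at least $\alpha-2\eta$ before $t_1$ and at least $\pi\sqrt{m'}-\eta$ after it. Since $\ell\le\sqrt{\alpha^2+\pi^2m'}$, their detour is at least $D_{\rm seq}-3\eta$. ∎

## 5. Control Design

On a shortest admissible curve all angles decrease in proportion. We imitate this with a rational function of each angle and then clear denominators, which changes speeds but not paths.

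Let $d$ be a large integer. Lemma 15 in Appendix A provides
$$g(x)=c_0+\sum_{k=1}^d\frac{c_k}{x+\beta_k},\qquad\beta_k\ge0,$$
such that $h(\varphi)=\sin\varphi\;g(\cos^2\frac\varphi2)$ satisfies
$$h(\varphi)\ge\varphi,\qquad\Big(1-\frac{\varphi}{h(\varphi)}\Big)^2\le\frac{\delta}{(\pi-\varphi)^\gamma},\qquad\delta=d^Ce^{-2\pi\sqrt{\gamma d}},\tag{6}$$
for $0<\varphi<\pi$.

**Algorithm 3.** Outside $\mathcal N$, put $x=\cos^2\frac\theta2$, $G=\frac14(2I+W+W^\top)$, and
$$\chi(\beta)=\prod_{i=1}^{m'}\Big(\beta+\cos^2\frac{\varphi_i}2\Big),\qquad\Delta=\tau^m\prod_{k=1}^d\big(\tau\chi(\beta_k)\big).$$
Let $U=R\Omega R^\top$, where
$$\Omega=\Delta\Big[a(x)(R^\top P-PR)+\tfrac12\,b(x)\,g(G)(W^\top-W)\Big].\tag{7}$$
The polynomials $a$ and $b$ are chosen as follows.

- In the free case, $a=b=1$.
- In the pointing case with $\alpha<\pi$, take $b=1$. Let $a$ be the series
$$\frac{\theta}{\sin\theta}=\sum_{j\ge0}\frac{4^j\,j!^2}{(2j+1)!}(1-x)^j$$
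truncated at the least degree for which the error on $\{\theta<\alpha\}$ is at most $\delta$. The coefficients lie in $(0,1]$, so $\deg a\le C\sqrt d$.
- In the pointing case with $\alpha=\pi$, take $b(x)=\prod_k(x+\beta_k)$ and $a=bg$.

The next result shows that each pole of $g$ in the twist term costs only $m$ degrees, although $W$ is rational in $R$.

**Proposition 4.** *The feedback of Algorithm 3 extends to $\mathsf{SO}(n)$ with degree at most $md+\max(\deg a,\deg b)+C$.*

*Proof.* Let $\sigma_j$ be the $j$th elementary symmetric function of the numbers $2\cos\varphi_i$. For some $\iota\in\{0,1\}$,
$$\det(I+\zeta W')=(1+\zeta)^\iota\sum_{j=0}^{m'}\sigma_j\,\zeta^j(1+\zeta^2)^{m'-j}.$$
Comparing coefficients shows inductively that $\sigma_j$ is a linear combination of principal minors of $W'$ of order at most $j$. The same is then true of the coefficient of $\beta^{m'-j}$ in $\chi(\beta)$.

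We claim that $\tau\chi(\beta)$ has degree at most $m$. In the free case this is now clear. In the pointing case, (1) gives
$$\tau\det W'_{\mathcal I}=\det R_{\mathcal I}+\det R_{\mathcal I\cup\{1\}}$$
for principal submatrices indexed by $\mathcal I\subset\{2,\dots,n\}$. By Jacobi's identity, each principal minor of a rotation matrix equals the complementary one. Each therefore has degree at most $m$, which proves the claim.

On the $i$th invariant plane of $W$, the matrix $G$ equals $\cos^2\frac{\varphi_i}2$ times the identity. On the remaining directions, $W^\top-W$ vanishes. Hence $\chi(-G)(W^\top-W)=0$, and
$$\chi(\beta)(G+\beta I)^{-1}(W^\top-W)=\frac{\chi(\beta)I-\chi(-G)}{\beta I+G}\,(W^\top-W).$$
The division on the right is exact, and the result is a polynomial of degree at most $m'$ in $W$. Since $\tau W$ has degree at most $2$ in $R$, multiplication by $\tau^m$ gives a polynomial of degree at most $2m$ in $R$.

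Insert the partial fractions of $g$ into (7). Each term is a product of $a$ or $b$, at most $d$ factors $\tau\chi(\beta_k)$, and a polynomial of bounded degree. ∎

**Proposition 5.** *The feedback of Algorithm 3 is admissible, every attitude outside $\mathcal N$ is attracted to $I$, and $\|D\|_q\le d^Ce^{-2\pi\sqrt{\gamma d}}$.*

*Proof.* In the pointing case $(W^\top-W)e_1=0$, so $\dot r=\Delta a\,(e_1-r_{11}r)$. This identity and the inequality $\Delta a\ge0$ extend to $\mathsf{SO}(n)$ by continuity. The solutions are therefore admissible curves.

Let $R_0\notin\mathcal N$. Write its twist as $\exp\sum_i\varphi_iJ_i$, where the $J_i$ are unit generators of orthogonal planes. Keep $K$ and the $J_i$ fixed, and put $h_0(\theta)=\sin\theta\;a(x)/b(x)$. By (2), the curve $e^{\theta K}\exp\sum_i\varphi_iJ_i$ solves the closed loop when
$$\dot\theta=-\Delta b\,h_0(\theta),\qquad\dot\varphi_i=-\Delta b\,h(\varphi_i).$$
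The functions $h_0$ and $h$ are positive on $(0,\pi)$. So the angles are nonincreasing, $\Delta b$ stays bounded away from zero, and all angles tend to zero. Since $\ell$ is nonincreasing, $I$ is also stable.

Rescale time to remove the factor $\Delta b$. Put $\xi=(\theta,\varphi_1,\dots,\varphi_{m'})$ and $v=-\dot\xi$. Both vectors have nonnegative entries, so the angle $\omega$ between them is at most $\pi/2$. The first integrand in (3) is
$$|v|(1-\cos\omega)\le|v|\sin^2\omega\le\frac{|v-\xi|^2}{|v|}\le\sum_{i:\,\xi_i>0}\frac{(v_i-\xi_i)^2}{v_i}.$$
Substituting $dt=-d\xi_i/v_i$ in the $i$th term gives
$$D\le\int_0^\theta\Big(1-\frac s{h_0(s)}\Big)^2ds+\sum_i\int_0^{\varphi_i}\Big(1-\frac s{h(s)}\Big)^2ds.\tag{8}$$

By (6), and since $\delta\le1$ for large $d$,
$$(1-s/h(s))^2\le\min\{1,\delta(\pi-s)^{-\gamma}\}\le4\delta(\pi-s+\delta)^{-\gamma}.$$
The integral of this function up to $\varphi$ is at most $4\delta(\pi-\varphi+\delta)^{-1/q}\log(1+\pi/\delta)$. As a function of $\varphi$, it has $L^q(0,\pi)$ norm at most $4\delta\log^2(1+\pi/\delta)$.

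The first term of (8) vanishes in the free case and is at most $\pi\delta^2$ if $\alpha<\pi$. In the remaining case $h_0=h$.

Finally, if $R$ is Haar distributed, then so is $W'$, by right invariance. Weyl's integration formula shows that the ordered angles $\varphi_i$ have bounded densities. In the pointing case so does $\theta$. Taking norms in (8) completes the proof. ∎

## 6. The Least Detour

This section shows that no admissible feedback beats the exponent $2\pi\sqrt{\gamma N/m}$. The argument has three parts:

1. The direction $\nu$ jumps across $\mathcal N$.
2. A small detour forces a polynomial built from $U$ to have many zeros near one piece of $\mathcal N$.
3. That polynomial must then be small along all of $\mathcal N$, which a suitable circle crosses $m$ times.

Two published results are needed.

**Proposition 6** (R. Wongkew [14]). *Let $f\neq0$ be a real polynomial of degree at most $M$ on $\mathbb R^k$. The points of $[-1,1]^k$ within distance $\rho$ of its zero set have measure at most $C_kM\rho$.*

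**Proposition 7** (Yu. Brudnyi and M. Ganzburg [15]). *Let $\mathcal C\subset\mathbb R^k$ be a convex body and let $\mathcal E\subset\mathcal C$ have positive measure. Every real polynomial $f$ of degree at most $M$ satisfies $\sup_{\mathcal C}|f|\le(4k|\mathcal C|/|\mathcal E|)^M\sup_{\mathcal E}|f|$.*

Fix $\lambda>0$, on which constants may now depend, and let $N$ be large. Through Section 6.3, $U$ is an admissible feedback of degree at most $N$ with
$$\|D\|_q\le\varepsilon=e^{-L},\qquad L=\lambda\sqrt N.\tag{9}$$
Put $M=N+2+\lceil L\rceil$.

### 6.1. The Jump Across $\mathcal N$

Let $T(\omega_1,\dots,\omega_m)$ be the block-diagonal rotation with the given angles. For $y\in[-1,1]^k$, where $k=\binom n2+m-1$, and $s\in[-1,1]$, define
$$\Phi(y,s)=O\,T(\pi+4\arctan s,\ \omega_2,\dots,\omega_m)\,O^\top.$$
Here $O$ is a product of $\binom n2$ Givens rotations, in an order that yields all of $\mathsf{SO}(n)$. Their angles, together with $\omega_2,\dots,\omega_m$, are the numbers $4\arctan y_i$. The map $\Phi$ is onto $\mathsf{SO}(n)$, and it maps $\{s=0\}$ onto $\mathcal N$.

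The entries of $\Phi$ are rational with common denominator $\Pi=(1+s^2)^2\prod_i(1+y_i^2)^4$, and $1\le\Pi\le C$ on the cube. If $f$ has degree at most $M$, then $\hat f=\Pi^M(f\circ\Phi)$ is a polynomial of degree at most $CM$.

**Proposition 8.** *There are an open box $\mathcal V$ about a point $(y_*,0)$ and constants $C_0,\eta_0$, all independent of $N$ and $U$, with the following properties.*

*(i) On $\mathcal V$, the map $\Phi$ is a submersion into $\{\theta<\alpha\}\setminus\{I\}$, and $\Phi(y,s)\in\mathcal N$ only if $s=0$.*

*(ii) There are functions $F_+,F_-$ of degree at most $M$ such that, at $R=\Phi(y,s)$ with $(y,s)\in\mathcal V$ and $\pm s>0$, and for $\varepsilon\le\eta\le\eta_0$,*
$$\Omega\ne0\ \text{ and }\ \Big\|\frac\Omega{\|\Omega\|}-\nu\Big\|\le\eta\quad\Longrightarrow\quad|F_\pm|<C_0\eta\,|F_\mp|.\tag{10}$$

*Proof.* Choose an interior point $y_*$ at which $y\mapsto O$ is a submersion and $\cos\omega_2,\dots,\cos\omega_m$ are distinct numbers in $(-1,1)$. By Sard's theorem and analyticity, these conditions hold on a dense open set.

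In the pointing case we also require $0<\theta<\alpha$ at $R_*=\Phi(y_*,0)$. This holds on a nonempty open set of $y_*$, because any swing combined with a twist that has an angle $\pi$ lies in $\mathcal N$.

Conjugation $(O,T)\mapsto OTO^\top$ is a submersion at regular elements of the maximal torus. So (i) holds on a small box.

At $R_*$, the eigenvalue $-1$ of $W$ has multiplicity two. Near $R_*$ we can therefore write $W=\exp(\varphi J+\Sigma)$ with $\varphi,J,\Sigma$ analytic. Here $J$ is a unit generator of the corresponding invariant plane, $\varphi(R_*)=\pi$, and $\Sigma$ is the principal logarithm on the orthogonal complement. Thus
$$\log W=\begin{cases}\varphi J+\Sigma,&\varphi<\pi,\\(\varphi-2\pi)J+\Sigma,&\varphi>\pi.\end{cases}$$
By (2), $(\varphi-\pi)^2$ equals $s^2$ times a positive analytic function of $(y,s)$. Hence $\varphi-\pi$ equals $s$ times a nonvanishing analytic function.

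It follows that on $\{\pm s>0\}$ the field $\nu$ agrees with a unit field $\nu_\pm$ that is analytic near $R_*$. At $R_*$ these two fields are multiples of $Y+\pi J$ and $Y-\pi J$, in some order, where $Y=\theta W^\top KW+\Sigma$ is orthogonal to $J$. We have $Y\ne0$, since $\theta>0$ in the pointing case and $m\ge2$ in the free case. So $\nu_+$ and $\nu_-$ are linearly independent.

Put $X_\pm=\nu_\mp-\langle\nu_+,\nu_-\rangle\nu_\pm$. Near $R_*$,
$$\langle X_\pm,\nu_\pm\rangle=0,\qquad\langle X_\mp,\nu_\pm\rangle\ge c.$$
Extend $X_\pm$ analytically to a neighbourhood of $R_*$ in $\mathbb R^{n\times n}$, and let $\tilde X_\pm$ be their Taylor polynomials of degree $\lceil L\rceil$. After shrinking $\mathcal V$ independently of $L$, we have $\|\tilde X_\pm-X_\pm\|\le C\varepsilon$ on $\Phi(\mathcal V)$.

Set $F_\pm=\langle\Omega,\tilde X_\pm\rangle$. The hypothesis of (10) gives $|F_\pm|\le C\eta\|\Omega\|$ and $|F_\mp|\ge(c-C\eta)\|\Omega\|$, which proves (ii). ∎

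### 6.2. From Path Length to Zeros

Let $F=F_+F_-$ and $\hat F=\hat F_+\hat F_-$.

**Proposition 9.** *There is a set $\mathcal Y\subset[-1,1]^k$ of measure at least $c$ such that, for $y\in\mathcal Y$, the polynomial $\hat F(y,\cdot)$ is nonzero and has at least*
$$\mu=\frac{\lambda^2N}{\pi^2\gamma}-C\sqrt N\log N$$
*complex zeros in $|s|\le1/N$, counted with multiplicity.*

*Proof.* Fix a closed box $\mathcal B$ about $y_*$ with $\mathcal B\times\{0\}\subset\mathcal V$. For each integer $j$ with
$$2\log N\le j\le(L-5\log N)/\gamma,\tag{11}$$
set $\rho_j=e^{-j}N^{-2}$ and $\eta_j^2=N^4e^{\gamma j}\varepsilon$. Then $\varepsilon\le\eta_j\le N^{-1/2}$. Consider the slab and the polynomial
$$\mathcal B\times\{e^{-j-1}<\pm s\le e^{-j}\},\qquad f=C_0^2\eta_j^2\hat F_\mp^2-\hat F_\pm^2.$$
Call a point $w$ of the slab *bad* if $f(w)\le0$. There are two kinds of bad points.

Suppose first that $f>0$ somewhere in the ball of radius $\rho_j$ about $w$. Then $f\not\equiv0$, and $w$ lies within $\rho_j$ of the zero set of $f$. By Proposition 6, such points have measure at most $CN\rho_j=Ce^{-j}/N$.

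Suppose instead that $f\le0$ on the whole ball. The ball lies in $\mathcal V\cap\{\pm s>0\}$. Since $\Phi$ is a submersion, its image contains the ball of radius $c\rho_j$ about $\Phi(w)$. By (10), $\|\Omega/\|\Omega\|-\nu\|>\eta_j$ on the latter ball wherever $\Omega\ne0$. A solution from $\Phi(w)$ that converges to $I$ travels a distance at least $c\rho_j$ inside it. So (3) gives
$$D(\Phi(w))\ge c\rho_j\eta_j^2=cN^2e^{j/q}\varepsilon.$$
By (9) and Markov's inequality, such attitudes have Haar measure at most $Ce^{-j}/N$. For $q=\infty$ they have measure zero. The attitudes that are not attracted to $I$ also have measure zero. Since $\Phi$ is a submersion, the corresponding points $w$ have measure at most $Ce^{-j}/N$.

With respect to $dy\,ds/|s|$, the bad points of all slabs therefore have total measure at most $CL/N$, which tends to zero. By Fubini's theorem there is a set $\mathcal Y\subset\mathcal B$, of measure at least $|\mathcal B|/2$, with the following property. For $y\in\mathcal Y$, the numbers $s>0$ for which $(y,s)$ or $(y,-s)$ is bad have $ds/s$ measure at most $1$.

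Fix $y\in\mathcal Y$. If $e^{-j-1}<s\le e^{-j}$ and neither point is bad, then
$$|\hat F_+(y,s)|<C_0\eta_j|\hat F_-(y,s)|,\qquad|\hat F_-(y,-s)|<C_0\eta_j|\hat F_+(y,-s)|.$$
In particular, neither of $\hat F_\pm(y,\cdot)$ vanishes identically. Multiply the two inequalities and factor the polynomials. This gives
$$\sum_\zeta\Big|\log\Big|\frac{s+\zeta}{s-\zeta}\Big|\Big|\ge-\log(C_0^2\eta_j^2)\ge L-\gamma j-C\log N,$$
where $\zeta$ runs over the zeros of $\hat F(y,\cdot)$.

Integrate with respect to $ds/s$ over all these $s$, for all $j$ in (11). The right side contributes at least $L^2/(2\gamma)-CL\log N$. On the left we have $s\le N^{-2}$, so each zero with $|\zeta|>1/N$ contributes at most $C/N$. There are at most $CN$ such zeros. Every other zero contributes at most $\pi^2/2$ by Lemma 13. The bound on their number follows. ∎

### 6.3. From Zeros to Degree

**Proposition 10.** *The number $\mu$ satisfies $m\mu\le4M+CN/\log N$.*

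*Proof.* Scale $F$ so that $\max_{\mathsf{SO}(n)}|F|=1$. For a polynomial $f=f_0\prod(z-\zeta)$ in one variable, let $\mathcal M(f)=|f_0|\prod\max(1,|\zeta|)$. The triangle inequality, Jensen's formula and Bernstein's growth inequality give
$$2^{-\deg f}\max_{|z|=1}|f|\le\mathcal M(f)\le\max_{|z|=1}|f|\le(1+\sqrt2)^{\deg f}\max_{[-1,1]}|f|.\tag{12}$$

Let $y\in\mathcal Y$ and let $s$ be real with $|s|\le1/N$. Every zero of $\hat F(y,\cdot)$ satisfies $|s-\zeta|\le2\max(1,|\zeta|)$, and at least $\mu$ of them satisfy $|s-\zeta|\le2/N$. By (12),
$$|\hat F(y,s)|\le C^NN^{-\mu}.$$
For each fixed $s$, Proposition 7 extends this bound from $\mathcal Y$ to all $y\in[-1,1]^k$, with a larger $C$. Hence
$$|F(R)|\le C^NN^{-\mu}\quad\text{whenever $R$ has a rotation angle within $1/N$ of $\pi$.}\tag{13}$$
Note that (13) is no longer restricted to $\theta<\alpha$.

Now consider the points $(y,s)$ at which the $m$ angles in $\Phi$ are pairwise at least $1/m$ apart modulo $2\pi$. They form a fixed set of positive measure. By Proposition 7, one of them gives a rotation $OT(\omega_1,\dots,\omega_m)O^\top$ at which $|F|\ge C^{-N}$.

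The function
$$p(\omega)=F\big(OT(\omega_1+\omega,\dots,\omega_m+\omega)O^\top\big)$$
is a trigonometric polynomial of degree at most $2M$. So $|p(\omega)|=|f(e^{i\omega})|$ for a polynomial $f$ of degree at most $4M$, and $\mathcal M(f)\ge C^{-N}$ by (12). By (13), $|p|\le C^NN^{-\mu}$ on each of the $m$ separated arcs $|\omega+\omega_i-\pi|\le1/N$.

Each zero $\zeta$ of $f$ satisfies
$$|e^{i\omega}-\zeta|\ge\max(1,|\zeta|)\,\big|\sin\tfrac12(\omega-\arg\zeta)\big|.$$
The mean of the logarithm of the last factor is at least $-\log N-C$ on every arc. It is at least $-C$ on all arcs but at most one. Summing the means of $\log|p|$ over the $m$ arcs yields
$$m(CN-\mu\log N)\ge-CN-4M(\log N+C).$$
Divide by $\log N$. ∎

### 6.4. The Optimal Rate

The two bounds combine into the main result.

**Theorem 11.** *Let $1\le q\le\infty$, $\gamma=1+1/q$ and $m=\lfloor n/2\rfloor$. In the pointing case with $n\geq3$ and $0<\alpha<\pi$, and in the free case with $n\geq4$,*
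$$\lim_{N\to\infty}\frac{\log(1/E_N)}{\sqrt N}=2\pi\sqrt{\frac\gamma m},$$
*and Algorithm 3 attains this rate. In the pointing case with $\alpha=\pi$, the lower and upper limits lie between $2\pi\sqrt{\gamma/(m+1)}$ and $2\pi\sqrt{\gamma/m}$.*

*Proof.* In the first two cases, Proposition 4 permits $d=N/m-O(\sqrt N)$ at degree $N$. In the last case it permits $d=N/(m+1)-O(1)$. Proposition 5 then bounds the lower limit from below.

Conversely, suppose that (9) can be met for infinitely many $N$. Since $M/N\to1$, Propositions 9 and 10 give $m\lambda^2/(\pi^2\gamma)\le4$. This bounds the upper limit from above in all cases. ∎

*Remark 12.* Multiplying $U$ by a positive smooth function does not change its paths. The lower bound on the detour therefore covers rational laws with a numerator of degree at most $N$ and a positive scalar denominator of any degree. Some restriction on complexity is needed: the body velocity $\ell\nu$, multiplied by a positive factor that decays fast enough at $\mathcal N$, gives a smooth law with no detour.

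## 7. Numerical Example

Consider the pointing case on $\mathsf{SO}(3)$ with $\alpha=\pi$. By Theorem 2, the worst-case detour of (4) is at least $(2-\sqrt2)\pi\approx1.84$ radians, whatever the gain $k$.

The interpolation in Lemma 15 with the single node $z_1=1$ gives
$$g(x)=\frac13+\frac2{3x},\qquad h(\varphi)=\frac{5+\cos\varphi}3\,\tan\frac\varphi2.$$
On $\mathsf{SO}(3)$ we have $1+\operatorname{tr}R=\tau(1+\cos\varphi_1)$ and $Q(R^\top-R)Q=\frac\tau2(W^\top-W)$. Up to a factor that is positive outside $\mathcal N$, Algorithm 3 becomes
$$U=(1+\operatorname{tr}R)(5+r_{11})\,(PR^\top-RP)+(5+\operatorname{tr}R+4r_{11})\,RQ(R^\top-R)QR^\top.$$
This is (4) with two scheduled gains. By (8), its detour is at most $2\int_0^\pi(1-s/h(s))^2\,ds$, which Simpson's rule evaluates as approximately $0.71$ radians. The reduced attitude follows the same arc under both laws.

## 8. Conclusions

Decoupling the reduced attitude fixes both its path and its timing. Fixing the timing removes any worst-case advantage in length over two consecutive manoeuvres. If only the path is fixed, a polynomial feedback can make the detour root-exponentially small in its degree, and no faster rate is possible. For initial pointing errors bounded away from $\pi$, the constant in the exponent is $2\pi\sqrt{(1+1/q)/\lfloor n/2\rfloor}$. For $n\ge4$ it is the same as when no axis has priority.

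The exact constant for unrestricted pointing errors remains open. The results also concern length rather than time, and no bound on the settling time of Algorithm 3 is claimed.

## References

[1] S. P. Bhat, D. S. Bernstein, A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon, *Systems & Control Letters* 39 (2000).

[2] N. A. Chaturvedi, A. K. Sanyal, N. H. McClamroch, Rigid-body attitude control, *IEEE Control Systems Magazine* 31 (2011).

[3] F. Bullo, R. M. Murray, Proportional derivative (PD) control on the Euclidean group, *European Control Conference* (1995).

[4] D. Brescianini, R. D'Andrea, Tilt-prioritized quadrocopter attitude control, *IEEE Transactions on Control Systems Technology* 28 (2020).

[5] J. Markdahl, J. Hoppe, L. Wang, X. Hu, A geodesic feedback law to decouple the full and reduced attitude, *Systems & Control Letters* 102 (2017), arXiv:1702.05646.

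[6] D. J. Newman, Rational approximation to $|x|$, *Michigan Mathematical Journal* 11 (1964).

[7] T. Ganelius, Rational approximation in the complex plane and on the line, *Ann. Acad. Sci. Fenn. Ser. A I Math.* 2 (1976).

[8] N. S. Vyacheslavov, On the approximation of $x^\alpha$ by rational functions, *Izv. Akad. Nauk SSSR Ser. Mat.* 44 (1980).

[9] H. Stahl, Best uniform rational approximation of $|x|$ on $[-1,1]$, *Russian Acad. Sci. Sb. Math.* 76 (1993).

[10] *Sharp Gaussian approximation on the line*, preprint, arXiv:2612.31705 (2026).

[11] N. Boullé, A. Herremans, D. Huybrechs, Multivariate rational approximation of functions with curves of singularities, arXiv:2312.13202.

[12] P. I. Richards, A special class of functions with positive real part in a half-plane, *Duke Mathematical Journal* 14 (1947).

[13] Yu. A. Neretin, Hua-type integrals over unitary groups and over projective limits of unitary groups, *Duke Mathematical Journal* 114 (2002).

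[14] R. Wongkew, Volumes of tubular neighbourhoods of real algebraic varieties, *Pacific Journal of Mathematics* 159 (1993).

[15] Yu. A. Brudnyi, M. I. Ganzburg, On an extremal problem for polynomials in $n$ variables, *Izv. Akad. Nauk SSSR Ser. Mat.* 37 (1973).

## A. Lemmas

Let $\kappa(v)=\log\coth(|v|/2)$. Termwise integration gives
$$\int_{\mathbb R}\kappa=2\int_0^1\log\frac{1+s}{1-s}\,\frac{ds}s=\frac{\pi^2}2 .$$

**Lemma 13** (cf. Newman [6]). *For every $\zeta\in\mathbb C$,*
$$\int_0^\infty\Big|\log\Big|\frac{s+\zeta}{s-\zeta}\Big|\Big|\,\frac{ds}s\le\frac{\pi^2}2.$$

*Proof.* The case $\zeta=0$ is trivial. Otherwise both $|s\pm\zeta|$ lie between $|s-|\zeta||$ and $s+|\zeta|$. The absolute value of the logarithm is therefore at most $\kappa(\log(s/|\zeta|))$. ∎

The next lemma is a weak form of an estimate of Ganelius [7].

**Lemma 14.** *For $d\ge2$ there are distinct $z_1,\dots,z_d>0$ such that*
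$$B(z)=\prod_{j=1}^d\Big(\frac{z-z_j}{z+z_j}\Big)^2$$
*satisfies $z^\gamma B(z)^2\le d^Ce^{-2\pi\sqrt{\gamma d}}$ for $0<z\le1$.*

*Proof.* Put $v(j)=2\pi\sqrt{j/\gamma}$, $v_*=v(d)-\log d$ and $z_j=e^{v(j)-v_*}$. With $\sigma=v_*+\log z\le v_*$,
$$-\log B(z)^2=4\sum_{j=1}^d\kappa(v(j)-\sigma).$$
The summand is a unimodal function of $j\in[0,d]$. So the sum is at least its integral over $[0,d]$ with at most two unit intervals removed. Since $v'\ge d^{-1/2}$ and $\kappa(v)\le\log(1+2/|v|)$, each removed interval contributes at most $C\log d$. Changing variables gives
$$-\log B(z)^2\ge\frac{2\gamma}{\pi^2}\int_0^{v(d)}\kappa(v-\sigma)\,v\,dv-C\log d.$$
The same integral over $\mathbb R$ equals $\pi^2\sigma/2$. Its part over $v<0$ is negative. Its part over $v>v(d)$ is bounded, because $v(d)-\sigma\ge\log d$ and $\kappa(v)\le Ce^{-v}$ for $v\ge\log2$. Hence $-\log B(z)^2\ge\gamma\sigma-C\log d$, which is the claim. ∎

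**Lemma 15.** *For $d\ge2$ there is a function $g(x)=c_0+\sum_{k=1}^dc_k/(x+\beta_k)$, with $\beta_k\ge0$, that satisfies (6).*

*Proof.* Call a function *positive real* if it maps the open right half-plane holomorphically into itself and is real on $(0,\infty)$. The function
$$Z(z)=\int_0^1\frac{ds}{(1-s^2)z+s^2/z}$$
is positive real, and integration gives $\varphi=2\sin\frac\varphi2\,Z(\cos\frac\varphi2)$. It is not rational, since $zZ(z)\sim\log z$ as $z\to+\infty$.

List the nodes of Lemma 14, each twice, as $w_1,\dots,w_{2d}$. Starting from $Z_0=Z$, put $t_j=Z_{j-1}(w_j)>0$ and define $Z_j$, as in [12], by
$$\frac{Z_{j-1}-t_j}{Z_{j-1}+t_j}=\frac{w_j-z}{w_j+z}\cdot\frac{Z_j-t_j}{Z_j+t_j}.\tag{14}$$
By Schwarz's lemma, the last factor has modulus at most one. It is not constant, because $Z$ is not rational. So each $Z_j$ is positive real.

Solving (14) for $Z_{j-1}$ and composing the resulting maps gives
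$$Z=\frac{A_{11}Z_{2d}+A_{12}}{A_{21}Z_{2d}+A_{22}},\qquad A=\prod_{j=1}^{2d}\begin{bmatrix}w_j&t_jz\\ z/t_j&w_j\end{bmatrix}.$$
The entries of $A$ have nonnegative coefficients. The entry $A_{11}$ is even of degree $2d$, and $A_{21}$ is odd of degree $2d-1$.

Let $H=A_{11}/A_{21}$. It is obtained by running (14) backwards from the value $Z_{2d}=\infty$, so it is positive real. As $H$ is also odd, its poles lie on the imaginary axis, and positivity makes them simple. Since $H(z)/z$ is bounded at infinity, $H(z)=z\,g(z^2)$ with $g$ of the stated form.

Next,
$$H-Z=\frac{\det A}{A_{21}(A_{21}Z_{2d}+A_{22})},\qquad\det A=\prod_{j=1}^d(z_j^2-z^2)^2.$$
Thus $H\ge Z$ on $(0,\infty)$, and $H-Z$ has a double zero at each node.

Fix $z_0>0$ and put $t=Z(z_0)$. The function
$$\frac{H-t}{H+t}-\frac{Z-t}{Z+t}$$
has modulus at most $2$ on the half-plane and has the same double zeros. By Schwarz's lemma its modulus is at most $2|B|$. At $z_0$ this gives
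$$0\le1-\frac ZH\le2\,\frac{H-Z}{H+Z}\le4B.$$

Finally, take $z_0=\cos\frac\varphi2\ge(\pi-\varphi)/\pi$. Then $h(\varphi)=2\sin\frac\varphi2\,H(z_0)$, so $\varphi/h(\varphi)=Z(z_0)/H(z_0)$. Lemma 14 yields (6). ∎
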